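# A short proof of the exact error and optimal sampling scores of sampled projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sampled projection estimator of Chen, Varma, Singh and Kovačević for linear regression, and give a short proof of their two theorems, on its exact mean squared error and its optimal sampling scores. A single sample, padded with zeros, has a diagonal outer product. This yields one covariance identity in which the data matrix plays no role. Taking a trace gives the errors, and completing a square gives the scores. The proof also shows that the published error formulas hold when every draw is a fresh measurement, and need one more term when a repeated index returns the same noisy value. The published optimal scores are correct in both cases.

## I. Introduction

When responses are costly to measure, a linear model has to be fitted from a few of them, and the accuracy of the fit depends on how they are chosen. Chen, Varma, Singh and Kovačević [1] quantified this dependence for an estimator called *sampled projection* (SampleProj). Their Theorem 1 gives the mean squared error (MSE) of the estimator and of the predictor, and their Theorem 2 gives the sampling distributions that minimize these errors. They split each coordinate of the error into signal and noise, expand a double sum for each part, and optimize with Lagrange multipliers. They carried the results over to graph signals in [2].

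For a fixed response vector, inverse-probability weighting of samples drawn with replacement goes back to Hansen and Hurwitz [3]. Drineas, Kannan and Mahoney [4] obtained the exact error and optimal probabilities for matrix products. The shortest derivation we know computes the variance of an average of independent vectors, as in [5], and minimizes it by the Cauchy–Schwarz inequality, as in [6].

For noisy responses, the usual method is to condition and then apply the law of total variance. Chen and Choe [7] do this for scalar importance sampling. Ma, Mahoney and Yu [8] give conditional and unconditional variances for sampled least squares, using multinomial weights of mean one. The optimal importance sampling distribution is classical [9], as is the relation between excess variance and the $\chi^2$ divergence; see [10].

In this paper, we treat the sampling and the noise in a single step, before the data matrix is applied. The device is the textbook derivation of the multinomial covariance from indicator vectors, which we apply to the noisy samples themselves. We claim no novelty for that device or for completing the square. Our contributions are (1) a proof of both theorems of [1] with no conditioning, no splitting into signal and noise, and no calculus; and (2) a correction to the MSE formulas under the noise model stated in [1]. The complete proof is in the Appendix and uses no cited result.

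## II. Background

Let $X\in\mathbb R^{n\times p}$ have full column rank, and write $X^\dagger=(X^TX)^{-1}X^T$ and $H=XX^\dagger$. The responses are
$$
y=\mu+\epsilon,\qquad \mu=X\beta^{(0)},
$$
where $\epsilon$ has mean zero and covariance $\sigma^2I$. The diagonal entries of the orthogonal projector $H$ are the leverage scores.

We draw indices $\mathcal M_1,\dots,\mathcal M_m$ from a distribution $\pi$ on $\{1,\dots,n\}$, independently of each other and of all noise. Draw $j$ reveals entry $\mathcal M_j$ of a vector $y^{(j)}$. Because an index can repeat, there are two models:

- *fresh responses* ($\rho=0$): the $y^{(j)}$ are independent copies of $y$, so each draw has its own noise, as in [2, eq. (7)];
- *stored responses* ($\rho=1$): every $y^{(j)}$ is the same vector $y$, as in [1, Section II].

In both models, $\operatorname{Cov}(y^{(i)},y^{(j)})=\rho\sigma^2I$ for $i\ne j$. We assume that every $\pi_l$ is positive; zero probabilities are covered at the end of the Appendix.

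## III. Proposed Method

We write SampleProj as a fixed matrix applied to an average of masked responses, and study that average.

### A. Problem Formulation

Let $e_1,\dots,e_n$ be the standard basis. Define
$$
P_j=\frac{e_{\mathcal M_j}e_{\mathcal M_j}^T}{\pi_{\mathcal M_j}},\qquad
z=\frac1m\sum_{j=1}^mP_j\,y^{(j)},\qquad
\widehat\beta=X^\dagger z. \tag{1}
$$
The mask $P_j$ rescales the observed entry and sets all others to zero.

The estimator (1) is the sum over draws that is analyzed in the appendix of [1]. The matrix expression in the body of [1] agrees with it when no index repeats. Read literally, that expression weights an index drawn $N$ times by $N^2$ instead of $N$ and is biased, so we follow the appendix.

### B. Statistical Analysis

Let $W_{\rm C}$ be the diagonal matrix used in [1], and let $\tau$ account for repeated noise:
$$
(W_{\rm C})_{l,l}=\frac{\mu_l^2+\sigma^2}{m\pi_l},\qquad
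\tau=\rho\Big(1-\frac1m\Big)\sigma^2 .
$$
The following lemma is the only probabilistic calculation we need. It holds for an arbitrary mean vector $\mu$.

**Lemma 1.** The vector $z$ has mean $\mu$ and covariance
$$
\operatorname{Cov}(z)=W_{\rm C}-\frac1m\mu\mu^T+\tau I .
$$

In particular, $\widehat\beta$ is unbiased. Taking a trace gives the MSE of any linear function of $z$.

**Theorem 1.** For every fixed matrix $A$ with $n$ columns,
$$
R_A(\pi):=\mathbb E\|Az-A\mu\|_2^2
=\operatorname{Tr}(AW_{\rm C}A^T)-\frac1m\|A\mu\|_2^2+\tau\operatorname{Tr}(AA^T). \tag{2}
$$
For the estimator and the predictor, this reads
$$
\mathbb E\|\widehat\beta-\beta^{(0)}\|_2^2
=\operatorname{Tr}\big(X^\dagger W_{\rm C}(X^\dagger)^T\big)-\frac1m\|\beta^{(0)}\|_2^2+\tau\operatorname{Tr}\big((X^TX)^{-1}\big), \tag{3}
$$
$$
\mathbb E\|X\widehat\beta-X\beta^{(0)}\|_2^2
=\operatorname{Tr}(HW_{\rm C})-\frac1m\|X\beta^{(0)}\|_2^2+\tau p. \tag{4}
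$$

For fresh responses $\tau=0$, and (3) and (4) are exactly the formulas of [1, Theorem 1]. For stored responses, those formulas omit the last term, which is positive whenever $m>1$ and $\sigma>0$. This term does not depend on $\pi$, so it leaves the optimal scores unchanged.

**Theorem 2.** Let $s_l=\sqrt{(A^TA)_{l,l}(\mu_l^2+\sigma^2)}$, suppose that $S=\sum_ls_l>0$, and put $\pi^*=s/S$. In either model, every distribution $\pi$ that is positive wherever $s$ is positive satisfies
$$
R_A(\pi)=R_A(\pi^*)+\frac{S^2}{m}\sum_{l:\,\pi_l>0}\frac{(\pi_l-\pi_l^*)^2}{\pi_l}. \tag{5}
$$
Hence $\pi^*$ is the unique minimizer among these distributions. For the estimator and the predictor, respectively,
$$
\pi_l^*\propto\sqrt{\big(X(X^TX)^{-2}X^T\big)_{l,l}\big((X\beta^{(0)})_l^2+\sigma^2\big)},
\qquad
\pi_l^*\propto\sqrt{H_{l,l}\big((X\beta^{(0)})_l^2+\sigma^2\big)} .
$$

This is [1, Theorem 2], together with uniqueness and the exact cost of using other scores. If $S=0$, the error is zero for every $\pi$.

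## IV. Evaluation

We address two questions: whether the term in $\tau$ is needed, and what the proof saves.

### A. A Small Example

Take $X=(1,1,1)^T$, $\beta^{(0)}=0$, $\sigma=1$, $m=2$, uniform $\pi$ and stored responses. Then $\widehat\beta=(\epsilon_{\mathcal M_1}+\epsilon_{\mathcal M_2})/2$. The two indices coincide with probability $1/3$, so
$$
\mathbb E\,\widehat\beta^{\,2}=\frac13\cdot1+\frac23\cdot\frac12=\frac23 .
$$
The formula of [1] gives $1/2$, whereas (3) gives $1/2+1/6=2/3$. The discrepancy arises in the calculation of the noise term $\Delta^{(2)}$ in [1], which drops all products of noise from different draws. That step is valid for fresh responses, but two draws of a stored response can share their noise.

### B. Comparison with Earlier Proofs

Relative to [1], Lemma 1 replaces the bias calculation and both coordinatewise double sums. It also covers the predictor, whose MSE is stated but not derived there.

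The closer comparison is with the proof one can assemble from [4]–[7]. In the model of [1], it has four steps:

1. Fix $y$ and compute the variance of $Az$ about $Ay$.
2. Average over $y$, which requires both $\mathbb E\,y_l^2$ and $\mathbb E\|Ay\|_2^2$.
3. Add the variance of $Ay$ by the law of total variance.
4. Apply the Cauchy–Schwarz inequality and examine its equality case.

Fresh responses require a second application of the variance calculation.

Lemma 1 takes about as much work as step 1 alone. Steps 2 and 3 disappear, and one identity replaces both parts of step 4. The same lines cover both noise models and give the full covariance rather than its trace. For fresh responses alone, the standard variance calculation is of comparable length to ours. The saving over it lies in the model that [1] states and in treating both models at once.

## V. Conclusions

We derived the exact errors and the optimal sampling scores of SampleProj from the covariance of the zero-filled response. The matrix $mW_{\rm C}$ is the second moment of a single masked sample, which explains why it governs both estimation and prediction. With stored responses, the error tends to that of full least squares as $m$ grows, rather than to zero. The optimal scores are the same under both noise models.

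## Appendix

### A. Proof of Lemma 1 and Theorem 1

Put $u_j=P_jy^{(j)}$. The masks have mean $\sum_le_le_l^T=I$ and are independent of each other and of the responses. Hence $\mathbb E\,u_j=\mu$ and, for $i\neq j$,
$$
\operatorname{Cov}(u_i,u_j)=(\mathbb EP_i)\,\mathbb E\big[y^{(i)}(y^{(j)})^T\big]\,(\mathbb EP_j)-\mu\mu^T=\rho\sigma^2I .
$$
Since $u_j$ has at most one nonzero entry, $u_ju_j^T$ is diagonal. Its $l$th diagonal entry has mean $\pi_l\cdot(\mu_l^2+\sigma^2)/\pi_l^2$, so
$$
\operatorname{Cov}(u_j,u_j)=mW_{\rm C}-\mu\mu^T .
$$
The covariance of $z$ is the average of these $m^2$ matrices, of which $m$ have $i=j$. This proves Lemma 1.

Now (2) is the identity $\mathbb E\|A(z-\mu)\|_2^2=\operatorname{Tr}(A\operatorname{Cov}(z)A^T)$. Taking $A=X^\dagger$ gives (3). Taking $A=H$, with $H^TH=H$, $H\mu=\mu$ and $\operatorname{Tr}H=p$, gives (4). ∎

### B. Proof of Theorem 2

Only the first term of (2) depends on $\pi$. Since $\sum_ls_l=S$ and $\sum_l\pi_l=1$,
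$$
m\operatorname{Tr}(AW_{\rm C}A^T)=\sum_l\frac{s_l^2}{\pi_l}=S^2+\sum_l\frac{(s_l-S\pi_l)^2}{\pi_l}.
$$
The last sum is nonnegative and vanishes exactly at $\pi=\pi^*$, which proves (5) and uniqueness. Finally, $A^TA$ equals $X(X^TX)^{-2}X^T$ for $A=X^\dagger$, and equals $H$ for $A=H$. ∎

*Zero probabilities.* If $s_l=0$, then either column $l$ of $A$ is zero or $\mu_l=\sigma=0$. In both cases, index $l$ contributes nothing to $Az$, $A\mu$ or $\tau\operatorname{Tr}(AA^T)$. If $\pi$ vanishes at some such indices, delete them from the responses and from the columns of $A$. The proofs of (2) and (5) allow arbitrary $A$ and $\mu$, so they apply unchanged to the remaining indices. This covers every distribution in Theorem 2, including $\pi^*$.
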